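# Completing Positive Semidefinite Matrices from $O(\mu_0 rn+\mu_1\sqrt r\,n\log n)$ Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that nuclear norm minimization recovers an $n\times n$ positive semidefinite matrix of rank $r$ from $O(\mu_0rn+\mu_1\sqrt r\,n\log n)$ uniformly sampled entries. Here $\mu_0$ and $\mu_1$ measure the diagonal and off-diagonal entries of the projection onto its range, and both terms are necessary. The best previous bound, $O(\mu_0rn\log n)$, is the extreme case $\mu_1=\mu_0\sqrt r$. For many explicit matrices the new bound is $O(rn)$, the order of the number of degrees of freedom. The proof builds a dual certificate from a single sample and controls it by testing against polynomials of degree $\log n$.

## 1 Introduction

Matrix completion asks for a low-rank matrix $M$ given only its entries on a set $\Omega$. The standard convex approach is to solve

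$$\text{minimize }\|X\|_*\quad\text{subject to }X_{ij}=M_{ij},\ (i,j)\in\Omega, \tag{1.1}$$

where the nuclear norm $\|X\|_*$ is the sum of the singular values of $X$.

Candès and Recht [1] proved that (1.1) returns $M$ when $\Omega$ is a large enough random set and $M$ has small coherence $\mu_0$. Candès and Tao [2], Gross [3] and Recht [4] reduced the sample size under various further assumptions. Chen [5] showed that $O(\mu_0rn\log^2n)$ entries suffice under coherence alone. For positive semidefinite matrices, Narasimhan [6] stated the bound $O(\mu_0rn\log n\log\log n)$. Ding and Chen [7] then proved $O(\mu_0rn\log n\log(2\mu_0r))$. Recently Hariri [8] and Yan et al. [9] reached $O(\mu_0rn\log n)$.

No bound in terms of $\mu_0$ alone can do better [2]. The hard examples are block diagonal, however, so that many rows of $M$ are parallel. We show that the factor $\log n$ is needed only when rows are strongly correlated in this way.

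**Definition 1.1.** (Coherence) Let $n\ge2$ and $L=\lceil\log n\rceil$. For $U\in\mathbb R^{n\times r}$ with orthonormal columns, put $P=UU^\top$. The *coherence* and *cumulative coherence* of $U$ are

$$\mu(U)=\frac nr\max_iP_{ii},\qquad \bar\mu(U)=\frac nr\max_i\max_{|J|\le L}\sum_{j\in J}|P_{ij}|.$$

The first quantity is from [1]. The second is a variant of the cumulative coherence used by Tropp in sparse approximation [10]. They satisfy $\mu(U)\le\bar\mu(U)\le L\mu(U)$.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $M=U\Sigma U^\top$ be an $n\times n$ positive semidefinite matrix of rank $r\geq 1$, and let $\Omega$ be a uniformly random set of $m$ positions. If*

$$m\ge C\,\bar\mu(U)\,rn,$$

*then $M$ is the unique minimizer of (1.1) with probability at least $1-n^{-4}$. In particular, suppose that*

**A0** *$\mu(U)\le\mu_0$;*

**A1** *the off-diagonal entries of $UU^\top$ are at most $\mu_1\sqrt r/n$ in absolute value.*

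*Then the conclusion holds whenever*

$$m\ge 2C\left(\mu_0\,rn+\mu_1\sqrt r\,n\log n\right). \tag{1.2}$$

In [6], **A1** is imposed on the diagonal as well, which makes it a restatement of **A0**. Our version always holds with $\mu_1=\mu_0\sqrt r$, and then (1.2) is the bound of [8, 9]. Any value $\mu_1=o(\mu_0\sqrt r)$ improves on that bound as $n\to\infty$. The logarithm disappears once $\mu_1$ is a factor $\log n$ below its trivial value.

For example, let $M$ be the Gram matrix of any unit-norm tight frame whose pairwise inner products are at most $1/\log n$ in absolute value. This includes every equiangular tight frame with $r\ge\log^2n$. Then $\bar\mu\le3$, so $O(rn)$ entries suffice. The theorem also covers ranks up to a small constant times $n$, where the earlier bounds exceed $n^2$.

The same proof handles general matrices, with no assumption on the entries of $UV^\top$.

**Theorem 1.3.** *Let $M=U\Sigma V^\top$ be any real $n\times n$ matrix of rank $r\geq1$ with $\max\{\mu(U),\mu(V)\}\,rL\le n$. The conclusion of Theorem 1.2 holds if $m\ge C\max\{\bar\mu(U),\bar\mu(V)\}\,rn$.*

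The rank restriction here excludes only cases in which $\mu_0rn\log n$ is already at least of order $n^2$.

Neither term of (1.2) can be reduced by more than a constant factor.

**Proposition 1.4.** *(a) For every positive semidefinite $M$ of rank $r\geq1$, the probability that $M$ minimizes (1.1) is at most $m/(\mu(U)rn)$.*

*(b) Suppose some matrix satisfies **A0** and **A1**, where $1\le\mu_1\sqrt r\le\mu_0r\le n/2$. Then there are two positive semidefinite matrices of the same size $n'\in[n,2n]$ and rank $r+1$ that satisfy **A0** and **A1** with $2\mu_0$ and $2\mu_1$, and have the following property. Any method that recovers each of them with probability at least $1-n^{-4}$ needs*

$$m\ge\tfrac16\min\{n^2,\ \mu_1\sqrt r\,n\log n\}.$$

Thus the sample complexity of (1.1) has order exactly $\mu(U)rn$ for each positive semidefinite matrix with $\bar\mu(U)=O(\mu(U))$. The proposition is proved in Appendix B.

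Our proof constructs an approximate dual certificate by repeatedly correcting a residual, as in [3, 4]. Like [2, 8, 9], we use the same sample in every round. Before sampling an entry of the residual, we average out its dependence on whether that entry was observed. This plays the role of the distinct labels in [9]. We track row and column norms as in [5], and the dependence on a single row or column as in [7].

The new step is to measure these quantities against polynomials of degree $L$ in the sampling variables. Each Fourier coefficient then involves at most $2L$ positions, so only small submatrices of $P$ enter the estimates. That small entries can remove a logarithm is known for random paving [11, 12] and for matrices with independent entries [13]. Theorem 4.2 below is an analogue of the bound in [13] with coefficients that depend on the sample.

## 2 Preliminaries

We write $\|Z\|$, $\|Z\|_F$ and $\|Z\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. For a compact singular value decomposition $M=U\Sigma V^\top$, set $P=UU^\top$, $Q=VV^\top$ and $S=UV^\top$. In the positive semidefinite case $P=Q=S$. The orthogonal projections onto the tangent space $T$ and its complement are

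$$\mathcal P_TZ=Z-(I-P)Z(I-Q),\qquad \mathcal P_{T^\perp}Z=(I-P)Z(I-Q).$$

A *position* is a pair $\omega=(i,j)$, and a *line* is the set of positions in one row or one column. For a set $A$ of positions, $\mathcal P_A$ sets the entries outside $A$ to zero.

Let $\delta_\omega$ be independent Bernoulli variables with mean $p\in(0,1)$, and put

$$\chi_\omega=\frac{\delta_\omega-p}{\sqrt{p(1-p)}},\qquad \chi_J=\prod_{\omega\in J}\chi_\omega,\qquad \sigma=\sqrt{\frac{1-p}p}.$$

The $\chi_J$ are orthonormal. Every scalar-, vector- or matrix-valued function of the $\delta_\omega$ has an expansion $f=\sum_J\hat f(J)\chi_J$. Its *degree* is the largest $|J|$ that occurs. We write $\|f\|_2=(\mathbb E|f|^2)^{1/2}$, where $|\cdot|$ is the Euclidean or Frobenius norm.

The following operations are standard in the analysis of Bernoulli processes [14]. Let $\mathbb E_A$ average out the variables in $A$. Write $f=\mathbb E_\omega f+\chi_\omega\partial_\omega f$, where $\partial_\omega f$ does not depend on $\delta_\omega$. We use the following difference operator and its adjoint:

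$$\nabla_\omega f=f|_{\delta_\omega=1}-f=(\sigma-\chi_\omega)\partial_\omega f,\qquad
\nabla_\omega^*f=\frac{\delta_\omega}p\mathbb E_\omega f-f=\chi_\omega(\sigma\mathbb E_\omega f-\partial_\omega f). \tag{2.1}$$

The first does not raise the degree, and the second raises it by at most one. Since $1+\sigma^2=1/p$, both have norm at most $p^{-1/2}$ for $\|\cdot\|_2$. More precisely,

$$\|\nabla_\omega f\|_2^2=\frac1p\|\partial_\omega f\|_2^2=\frac1p\sum_{J\ni\omega}|\hat f(J)|^2,\qquad \sum_\omega\|\partial_\omega f\|_2^2\le(\deg f)\|f\|_2^2. \tag{2.2}$$

For scalar functions, the product rule for $\nabla_\omega$ gives

$$\mathbb E[\phi\psi\,\nabla_\omega^*f]=\mathbb E\big[f\,(\psi\nabla_\omega\phi+\phi\nabla_\omega\psi+\nabla_\omega\phi\,\nabla_\omega\psi)\big]. \tag{2.3}$$

For a random matrix $H$, define $(\mathcal DH)_\omega=\nabla_\omega^*H_\omega$. As $\phi$ in (2.3) is arbitrary,

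$$\psi\,\mathcal DH=\mathcal D(\psi H+h)+h,\qquad\text{where } h_\omega=H_\omega\nabla_\omega\psi. \tag{2.4}$$

Our main norm is

$$\|f\|_\diamond=\sup\{\|\psi f\|_2:\ \psi\text{ scalar},\ \deg\psi\le L,\ \|\psi\|_2=1\}.$$

It is monotone in $|f|$, and it equals $|f|$ when $f$ is deterministic. It also satisfies

$$\|\mathbb E_Af\|_\diamond\le\|f\|_\diamond,\qquad \|\nabla_\omega^*f\|_\diamond\le\frac3p\|f\|_\diamond. \tag{2.5}$$

For the first bound, Jensen's inequality gives $\|\psi\mathbb E_Af\|_2^2\le\mathbb E[|f|^2\,\mathbb E_A(\psi^2)]$, and $\mathbb E_A(\psi^2)$ is an average of squares of functions of degree at most $L$. For the second, (2.4) gives the factor $2p^{-1/2}+p^{-1}\le 3/p$.

### 2.1 Useful Lemmas

The first lemma is a consequence of the discrete Skorokhod isometry [14]. We include its proof.

**Lemma 2.1.** *Let $A$ be a set of positions. For real numbers $x_\omega$ and scalar functions $g_\omega$,*

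$$\Big\|\sum_{\omega\in A}x_\omega\nabla_\omega^*g_\omega\Big\|_2^2\le\frac1p\sum_{\omega\in A}x_\omega^2\Big(\|g_\omega\|_2^2+\sum_{\tau\in A\setminus\{\omega\}}\|\partial_\omega g_\tau\|_2^2\Big). \tag{2.6}$$

*If every $g_\omega$ has degree less than $2L$, then also*

$$\Big\|\sum_{\omega\in A}x_\omega\nabla_\omega^*g_\omega\Big\|_2^2\le\frac{2L}p\sum_{\omega\in A}x_\omega^2\|g_\omega\|_2^2. \tag{2.7}$$

*Proof.* By (2.1), $\nabla_\omega^*g_\omega=\chi_\omega\tilde g_\omega$, where $\tilde g_\omega$ does not depend on $\delta_\omega$ and $\|\tilde g_\omega\|_2^2\le\|g_\omega\|_2^2/p$. Operations on different variables commute, so $\|\partial_\omega\tilde g_\tau\|_2^2\le\|\partial_\omega g_\tau\|_2^2/p$ for $\tau\ne\omega$. Each cross term in the square is

$$x_\omega x_\tau\,\mathbb E[\chi_\omega\tilde g_\omega\chi_\tau\tilde g_\tau]=x_\omega x_\tau\,\mathbb E[\partial_\tau\tilde g_\omega\,\partial_\omega\tilde g_\tau]\le\tfrac12\big(x_\omega^2\|\partial_\omega\tilde g_\tau\|_2^2+x_\tau^2\|\partial_\tau\tilde g_\omega\|_2^2\big).$$

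Summing gives (2.6). For (2.7), apply (2.6) to the functions $x_\omega g_\omega$ with all weights equal to one, and use (2.2). □

Let $d_i(J)$ be the number of positions of $J$ in row $i$, and set

$$\mathcal E_i(f)=\sum_j\|\partial_{ij}f\|_2^2=\sum_Jd_i(J)\hat f(J)^2.$$

From (2.1) we have $\mathcal E_i(\nabla_\omega f)\le\mathcal E_i(f)/p$.

**Lemma 2.2.** *If $f$ and $\psi$ are scalar, $\deg f\le t$ and $\deg\psi\le L$, then*

$$\mathcal E_i(f\psi)\le t\|f\psi\|_2^2+\|f\|_\diamond^2\,\mathcal E_i(\psi).$$

*Proof.* Let $\Pi_k$ project onto the span of the $\chi_J$ with $d_i(J)\ge k$. Then $\mathcal E_i(g)=\sum_{k\ge1}\|\Pi_kg\|_2^2$ for every $g$. For $g=f\psi$, each term with $k\le t$ is at most $\|f\psi\|_2^2$. A product $\chi_I\chi_J$ depends only on the variables in $I\cup J$. Hence for $k>t$ we have $\Pi_k(f\psi)=\Pi_k(f\,\Pi_{k-t}\psi)$, which has norm at most $\|f\|_\diamond\|\Pi_{k-t}\psi\|_2$. □

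The last lemma turns low-degree estimates into tail bounds. Taking the moment inversely proportional to the degree is an idea of [2], also used in [8, 9].

**Lemma 2.3.** *Let $Z$ be a random $N\times N$ matrix of degree at most $t$, where $1\le t\le L$. Suppose that $|\mathbb E\,\Phi^\top Z\Psi|\le c\|\Phi\|_2\|\Psi\|_2$ for all random vectors $\Phi,\Psi$ of degree at most $L$. Then*

$$\mathbb P[\|Z\|>e^{8t}c]\le Nn^{-8}.$$

*Proof.* If $\deg\Psi\le L-t$, the choice $\Phi=Z\Psi$ gives $\|Z\Psi\|_2\le c\|\Psi\|_2$. The same holds for $Z^\top$. Let $k=\lfloor L/t\rfloor$, so that $2kt\ge L$. Applying $k$ alternating factors $Z,Z^\top,\dots$ to each standard basis vector gives

$$\mathbb E\|Z\|^{2k}\le\mathbb E\operatorname{tr}(Z^\top Z)^k\le Nc^{2k}.$$

By Markov's inequality, the probability is at most $Ne^{-16kt}\le Nn^{-8}$. □

## 3 Setup

We prove Theorems 1.2 and 1.3 together. Put $p=m/(2n^2)$, and from now on let $\Omega=\{\omega:\delta_\omega=1\}$. Enlarging $\Omega$ preserves unique recovery, and $|\Omega|\le m$ with probability at least $1/2$. So the failure probability for $m$ uniform positions is at most twice the failure probability in this model.

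Set

$$b=\frac{2r}n\max\{\bar\mu(U),\bar\mu(V)\},\qquad \varepsilon=\sqrt{b/p}.$$

With $C=4\cdot10^{14}$ we have $\varepsilon\le10^{-7}$ and $1/n\le b\le p\le1/2$.

Any $2L$ entries in a row of $P$ have absolute sum at most $b$. We use three consequences, which hold for $Q$ as well.

**C1** Each row of $P$ has squared norm $P_{ii}\le b$.

**C2** Each principal submatrix of $P$ of size at most $2L$ has norm at most $b$, by Gershgorin's theorem. Equivalently, any $2L$ entries of a vector $z$ in the range of $P$ have squared sum at most $b|z|^2$.

**C3** Write $P=P'+P''$, where $P'$ keeps the entries larger than $b/L$ in absolute value. Then $\|P''\|_\infty\le b/L$. Each line of $P'$ has fewer than $L$ nonzero entries, so its absolute sum is at most $b$.

If $Z$ has at most $2L$ nonzero entries, **C2** gives $\|\mathcal P_TZ\|_F^2\le\|PZ\|_F^2+\|ZQ\|_F^2\le2b\|Z\|_F^2$. By duality, $\|\mathcal P_JZ\|_F^2\le2b\|Z\|_F^2$ whenever $Z\in T$ and $|J|\le2L$. So every $T$-valued $\Phi$ of degree at most $2L$ satisfies

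$$\sum_\omega\|\nabla_\omega\Phi_\omega\|_2^2=\frac1p\sum_J\|\mathcal P_J\hat\Phi(J)\|_F^2\le2\varepsilon^2\|\Phi\|_2^2. \tag{3.1}$$

For $\Phi=\mathcal P_T\mathcal DG$ we have $\|\Phi\|_2^2=\sum_\omega\mathbb E[G_\omega\nabla_\omega\Phi_\omega]$. Therefore

$$\|\mathcal P_T\mathcal DG\|_2\le\sqrt2\,\varepsilon\|G\|_2\qquad\text{if }\deg G<2L. \tag{3.2}$$

**Lemma 3.1.** *With probability at least $1-n^{-6}$,*

$$\|p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T\|\le\tfrac12. \tag{3.3}$$

*Proof.* This operator has degree at most one and acts on a space of dimension $n^2$. Since $\delta_\omega/p-1=\nabla_\omega^*1$, its expected bilinear form on $T$-valued $\Phi,\Psi$ is $\sum_\omega\mathbb E[\Phi_\omega\Psi_\omega\nabla_\omega^*1]$. For degrees at most $L$, (2.3) and (3.1) bound its absolute value by

$$(2\sqrt2\,\varepsilon+2\varepsilon^2)\|\Phi\|_2\|\Psi\|_2\le5\varepsilon\|\Phi\|_2\|\Psi\|_2.$$

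Now apply Lemma 2.3, noting that $5e^8\varepsilon\le1/2$. □

By Appendix A, $M$ is the unique minimizer if (3.3) holds and some $Y$ supported on $\Omega$ satisfies

$$\|\mathcal P_TY-S\|_F\le\frac{\sqrt p}8,\qquad \|\mathcal P_{T^\perp}Y\|\le\frac12. \tag{3.4}$$

## 4 Constructing a Dual Certificate

Start from a deterministic $W_0$ with $\mathcal P_TW_0=S$. For $1\le t\le L$, define

$$X_t=\mathcal DW_{t-1},\qquad W_t=-\mathcal P_TX_t,\qquad\text{and let}\quad Y=\sum_{t=1}^L(W_{t-1}+X_t).$$

Both $X_t$ and $W_t$ have degree at most $t$. By (2.1), the entry of $W+\mathcal DW$ at $\omega$ is $p^{-1}\delta_\omega\mathbb E_\omega W_\omega$. So $Y$ is supported on $\Omega$. Since $W_t\in T$ for $t\ge1$, telescoping gives

$$\mathcal P_TY=S+\mathcal P_TX_L,\qquad \mathcal P_{T^\perp}Y=\mathcal P_{T^\perp}W_0+\sum_{t=1}^L\mathcal P_{T^\perp}X_t. \tag{4.1}$$

It remains to show that $\|X_t\|$ decays geometrically.

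We measure a random matrix $W$ in two ways. For a line $A$, let

$$W^A=W-\mathcal P_{A^c}\mathbb E_AW.$$

This matrix equals $W$ on $A$, and elsewhere it records how $W$ depends on the sample in $A$. Next, for a random matrix $H$, let

$$K(H)=\min\big\{\sqrt L\,a+\|B\|:\ \|H_\omega\|_\diamond\le a+B_\omega\text{ for all }\omega\big\},$$

where $a\ge0$ and $B$ is a deterministic matrix with nonnegative entries. Define $K_F(H)$ in the same way with $\|B\|_F$ in place of $\|B\|$. Both are subadditive, and for every line $A$,

$$K_F(\mathcal P_AH)\le K(H)\le K_F(H). \tag{4.2}$$

The two measures and their combination are

$$\gamma(W)=\frac1{\sqrt p}\max_A\|W^A\|_\diamond,\qquad \eta(W)=\frac1p\max\Big\{K(W),\ \max_AK_F(W^A)\Big\},$$

$$\mathsf N(W)=\gamma(W)+\eta(W)/\varepsilon,$$

where $A$ ranges over lines. Every row and column of $W$, and of each $W^A$, has $\diamond$-norm at most $\sqrt p\,\gamma(W)$.

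**Lemma 4.1.** *Under the hypotheses of Theorem 1.2 or 1.3, there is a deterministic $W_0$ with $\mathcal P_TW_0=S$, $\|\mathcal P_{T^\perp}W_0\|\le\varepsilon$ and $\mathsf N(W_0)\le7\varepsilon$.*

*Proof.* A deterministic matrix has $W_0^A=\mathcal P_AW_0$. By (4.2), the bound on $\mathsf N$ follows if every line of $W_0$ has norm at most $3\sqrt b$ and $K(W_0)\le4b$.

In the positive semidefinite case take $W_0=P$. Its lines have norm at most $\sqrt b$ by **C1**. By **C3** and the Schur test, $K(P)\le b/\sqrt L+b$.

In the general case let $\theta$ be the largest diagonal entry of $P$ and $Q$, so that $\theta\le\min\{b,1/L\}$. By **C2**, any $L$ entries in a line of $S$ have squared sum at most $b\theta\le b^2$. Let $Z$ keep the entries of $S$ larger than $b/\sqrt L$ in absolute value. Each line of $Z$ then has fewer than $L$ nonzero entries, norm at most $\sqrt{b\theta}$, and absolute sum at most $\sqrt{Lb\theta}\le\sqrt b$. Hence $\|Z\|\le\sqrt b\le\varepsilon$.

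Take $W_0=S-Z+\mathcal P_TZ$, which has the required projections. The entries of $PZ$, $ZQ$ and $PZQ$ are at most $\theta\sqrt b\le b/\sqrt L$ in absolute value. So $\|W_0\|_\infty\le4b/\sqrt L$ and $K(W_0)\le4b$. The rows of $\mathcal P_TZ=ZQ+PZ(I-Q)$ have norm at most $2\sqrt{b\theta}$, and by symmetry so do its columns. The lines of $S-Z$ have norm at most $\sqrt b$. □

**Theorem 4.2.** *If $\deg W\le t$, then all random vectors $\Phi,\Psi$ of degree at most $L$ satisfy*

$$|\mathbb E\,\Phi^\top(\mathcal DW)\Psi|\le13\sqrt{t+1}\;\mathsf N(W)\,\|\Phi\|_2\|\Psi\|_2.$$

*Proof.* Write $\gamma=\gamma(W)$ and $\eta=\eta(W)$, and let $\Phi=(\phi_i)$ and $\Psi=(\psi_j)$ have norm one. Let $a,B$ attain $K(W)$, so that $\sqrt L\,a+\|B\|\le p\eta$.

By (2.5), the positions with $B_{ij}>a$ contribute at most

$$\frac6p\sum_{i,j}B_{ij}\|\phi_i\|_2\|\psi_j\|_2\le6\eta.$$

Set these entries of $W$ to zero. The remaining entries have $\diamond$-norm at most $2a$, and the lines still have $\diamond$-norm at most $\sqrt p\,\gamma$.

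Expand the rest of the form by (2.3). The first and third terms have the shape

$$R=\sum_{i,j}\mathbb E[W_{ij}\zeta_{ij}\nabla_{ij}\phi_i]=\sum_i\mathbb E\Big[\phi_i\sum_j\nabla_{ij}^*(W_{ij}\zeta_{ij})\Big],$$

with $\zeta_{ij}=\psi_j$ and $\zeta_{ij}=\nabla_{ij}\psi_j$ respectively. Apply Cauchy–Schwarz, then (2.6) in each row, then Lemma 2.2:

$$R^2\le\frac1p\sum_{i,j}\Big(\|W_{ij}\zeta_{ij}\|_2^2+\mathcal E_i(W_{ij}\zeta_{ij})\Big)\le\frac1p\sum_{i,j}\Big((t+1)\|W_{ij}\zeta_{ij}\|_2^2+4a^2\mathcal E_i(\zeta_{ij})\Big).$$

For $\zeta_{ij}=\psi_j$ we have $\sum_{i,j}\|W_{ij}\psi_j\|_2^2\le p\gamma^2$ and $\sum_{i,j}\mathcal E_i(\psi_j)\le L$. So $|R|\le\sqrt{t+1}\,\gamma+2\eta$. The second term of (2.3) obeys the same bound, with rows and columns exchanged.

For $\zeta_{ij}=\nabla_{ij}\psi_j$, both $\sum_{i,j}\|\zeta_{ij}\|_2^2$ and $\sum_{i,j}\mathcal E_i(\zeta_{ij})$ are at most $L/p$. So $R^2\le4(t+2)a^2L/p^2\le4(t+2)\eta^2$.

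The total is at most $2\sqrt{t+1}\,\gamma+(10+2\sqrt{t+2})\eta\le13\sqrt{t+1}\,\mathsf N(W)$. □

The factor $\sqrt{t+1}$ is harmless when it appears once, but it must not accumulate over the rounds. The next theorem, proved in Section 5, has no such factor.

**Theorem 4.3.** *If $\deg W<L$, then $\mathsf N(\mathcal P_T\mathcal DW)\le46\,\varepsilon\,\mathsf N(W)$.*

*Proof of Theorems 1.2 and 1.3.* Take $W_0$ from Lemma 4.1. Theorem 4.3 gives $\mathsf N(W_{t-1})\le7\varepsilon(46\varepsilon)^{t-1}$. By Theorem 4.2, $X_t$ satisfies the hypothesis of Lemma 2.3 with

$$c=91\,\varepsilon\sqrt t\,(46\varepsilon)^{t-1}\le(92\varepsilon)^t.$$

So, except with probability $Ln^{-7}\le n^{-6}$,

$$\|X_t\|\le(92e^8\varepsilon)^t\le25^{-t}\qquad\text{for all }1\le t\le L.$$

On this event (4.1) gives

$$\|\mathcal P_{T^\perp}Y\|\le\varepsilon+\frac1{24}\le\frac12,\qquad \|\mathcal P_TY-S\|_F\le\sqrt n\,25^{-L}\le\frac1{9\sqrt n}\le\frac{\sqrt p}8.$$

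This is (3.4). Including Lemma 3.1 and the change of sampling model, the failure probability is at most $4n^{-6}\le n^{-4}$.

Finally, **A0** and **A1** give $\bar\mu(U)rn\le\mu_0rn+\mu_1\sqrt r\,nL$. Since $L\le2\log n$, condition (1.2) suffices. □

## 5 Proof of Theorem 4.3

Write $\gamma=\gamma(W)$, $\eta=\eta(W)$ and $s=\gamma+\eta$. Let $H$ be either $W$ or one of the matrices $W^A$. Fix a scalar $\psi$ of degree at most $L$ with $\|\psi\|_2=1$. By (2.4),

$$\psi\,\mathcal DH=\mathcal Dg+h,\qquad h_\omega=H_\omega\nabla_\omega\psi,\qquad g=\psi H+h.$$

Both $g$ and $h$ have degree less than $2L$.

The numbers $w_\omega=\|\partial_\omega\psi\|_2$ satisfy $w_\omega\le1$ and $\sum_\omega w_\omega^2\le L$. Also $\|h_\omega\|_2\le p^{-1/2}\|H_\omega\|_\diamond w_\omega$. The definitions of $\gamma$ and $\eta$ therefore give three bounds.

- **(i)** Each line of $h$ has $\|\cdot\|_2$-norm at most $\sqrt p\,\eta$, and each line of $g$ has $\|\cdot\|_2$-norm at most $\sqrt p\,s$.
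- **(ii)** If $H=W^A$, then $\|h\|_2\le\sqrt p\,\eta$ and $\|g\|_2\le\sqrt p\,s$.
- **(iii)** If $H=W$, then $\|h\|_2\le\sqrt{pL}\,\eta$, because every $\|W_\omega\|_\diamond$ is at most $p\eta$.

By (ii) and (3.2),

$$\|\mathcal P_T\mathcal D(W^A)\|_\diamond\le\sqrt{2b}\,s+\sqrt p\,\eta. \tag{5.1}$$

**Single entries.** We claim that

$$K(\mathcal P_T\mathcal DW)\le19bs,\qquad K_F\big(\mathcal P_T\mathcal D(W^A)\big)\le19bs. \tag{5.2}$$

Let $X=\mathcal DH$. With the splitting in **C3**,

$$\mathcal P_TX=(P'X+XQ'-P'XQ')+P''X(I-Q')+(I-P)XQ''. \tag{5.3}$$

For $H=W$, (2.5) gives $K(X)\le3\eta$. Multiplying by $P'$ or $Q'$ multiplies $K$ by at most $b$, since the entrywise absolute values of these matrices have line sums and spectral norm at most $b$. So the bracket in (5.3) contributes at most $3\eta(2b+b^2)\le9b\eta$. The same argument applies to $K_F$ when $H=W^A$.

Each entry of $P''X(I-Q')$ has the form $x^\top Xy$, with deterministic vectors satisfying $\|x\|_\infty\le b/L$ and $|y|\le2$. By (2.7) and (i),

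$$\|x^\top(\mathcal Dg)y\|_2^2\le\frac{2L}p\cdot\frac{b^2}{L^2}\sum_ly_l^2\sum_k\|g_{kl}\|_2^2\le\frac{8b^2s^2}L.$$

By pointwise Cauchy–Schwarz and the bound on the columns of $H$,

$$\|x^\top hy\|_2^2\le\mathbb E\Big[\sum_{k,l}x_k^2y_l^2H_{kl}^2\ \sum_\omega(\nabla_\omega\psi)^2\Big]\le\frac{b^2}{L^2}\cdot4p\gamma^2\cdot\frac Lp=\frac{4b^2\gamma^2}L.$$

Hence $\|x^\top Xy\|_\diamond\le5bs/\sqrt L$. The entries of $(I-P)XQ''$ obey the same bound by symmetry. The last two terms of (5.3) thus contribute at most $10bs$ to $K$ or $K_F$, which proves (5.2).

**Rows of $P\,\mathcal DW$.** From now on let $H=W$ and $X=\mathcal DW$. We claim that for every standard basis vector $\mathbf e_i$,

$$\|\mathbf e_i^\top PX\|_\diamond\le5\sqrt b\,s. \tag{5.4}$$

By (i), each row of $\psi X$ has $\|\cdot\|_2$-norm at most $s+\eta$. So $\|\mathbf e_i^\top P'X\|_\diamond\le2bs$.

Let $x^\top=\mathbf e_i^\top P''$, so that $\|x\|_\infty\le b/L$ and $|x|^2\le b$. Then

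$$\psi\,x^\top X=x^\top\mathcal D(\psi W)+x^\top\mathcal Dh+x^\top h. \tag{5.5}$$

Applying (2.7) in each column and using (iii) gives $\|x^\top\mathcal Dh\|_2^2\le2b^2\eta^2$. Pointwise Cauchy–Schwarz in each column gives

$$\|x^\top h\|_2^2\le\frac{b^2}{L^2}\sum_l\mathbb E\Big[\sum_kW_{kl}^2\ \sum_{k'}(\nabla_{k'l}\psi)^2\Big]\le b^2\gamma^2.$$

For the first term of (5.5) we apply (2.6) in each column:

$$\|x^\top\mathcal D(\psi W)\|_2^2\le\frac1p\sum_{k,l}x_k^2\Big(\|\psi W_{kl}\|_2^2+\sum_{k'\ne k}\|\partial_{kl}(\psi W_{k'l})\|_2^2\Big).$$

Let $A_k$ denote row $k$, so that $W_{kl}=W^{A_k}_{kl}$. For $k'\ne k$,

$$\partial_{kl}(\psi W_{k'l})=\partial_{kl}\big(\psi W^{A_k}_{k'l}\big)+(\mathbb E_{A_k}W_{k'l})\,\partial_{kl}\psi.$$

The operator $\partial_{kl}$ is a contraction for $\|\cdot\|_2$. By (2.5), the columns of $\mathbb E_{A_k}W$ have $\diamond$-norm at most $\sqrt p\,\gamma$. Therefore

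$$\|x^\top\mathcal D(\psi W)\|_2^2\le\frac2p\sum_kx_k^2\|\psi W^{A_k}\|_2^2+2\gamma^2\sum_{k,l}x_k^2w_{kl}^2\le2b\gamma^2+\frac{2b^2\gamma^2}L\le4b\gamma^2.$$

The four contributions add up to at most $2bs+\sqrt2\,b\eta+b\gamma+2\sqrt b\,\gamma\le5\sqrt b\,s$. This proves (5.4).

**Combining the estimates.** Let $F=\mathcal P_TX$, and let $A$ be row $i$. Columns are treated symmetrically.

By (2.1), $\mathbb E_AX_\omega=0$ for $\omega\in A$. For $\omega\notin A$, the operators $\mathbb E_A$ and $\nabla_\omega^*$ commute. Hence $X-\mathbb E_AX=\mathcal D(W^A)$, and

$$F^A=(F-\mathbb E_AF)+\mathcal P_A\mathbb E_AF=\mathcal P_T\mathcal D(W^A)+\mathcal P_A\mathbb E_AF. \tag{5.6}$$

Now $F=XQ+PX(I-Q)$, and row $i$ of $\mathbb E_AX$ is zero. So row $i$ of $\mathbb E_AF$ equals $\mathbb E_A(\mathbf e_i^\top PX)(I-Q)$. Using (2.5), (5.1) and (5.4) in (5.6), we obtain

$$\gamma(F)\le\eta+7\varepsilon s.$$

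By (2.5) and (4.2), $K_F(\mathcal P_A\mathbb E_AF)\le K(F)$. So (5.2) and (5.6) give

$$\eta(F)\le38\,\varepsilon^2s.$$

Since $\eta\le\varepsilon\mathsf N(W)$ and $s\le\mathsf N(W)$, we conclude that $\mathsf N(F)\le(1+7+38)\,\varepsilon\,\mathsf N(W)$. □

## 6 Discussion

Theorem 1.2 and Proposition 1.4 determine the worst-case sample complexity under **A0** and **A1** up to a constant factor, at failure probability $n^{-4}$. The constant is very large, and we have not tried to optimize it. For an individual positive semidefinite matrix, we show only that the complexity lies between the orders $\mu(U)rn$ and $\bar\mu(U)rn$.

Two questions remain. First, Lemma 3.1 uses only the spectral norms of the small principal submatrices of $P$ and $Q$, and these can be smaller than their absolute row sums. We do not know whether this weaker parameter also controls the certificate. Second, positive semidefiniteness enters only through the choice of $W_0$ in Lemma 4.1. A better choice might remove the rank restriction from Theorem 1.3.

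## A Proof that M is the minimum

This argument is due to Gross [3] and Recht [4]. Assume (3.3) and (3.4). Let $Z\ne0$ vanish on $\Omega$, and write $Z_T=\mathcal P_TZ$ and $Z_\perp=\mathcal P_{T^\perp}Z$. By (3.3),

$$\sqrt{p/2}\,\|Z_T\|_F\le\|\mathcal P_\Omega Z_T\|_F=\|\mathcal P_\Omega Z_\perp\|_F\le\|Z_\perp\|_*.$$

In particular $Z_\perp\ne0$.

The subgradients of the nuclear norm at $M$ are the matrices $S+G$ with $G\in T^\perp$ and $\|G\|\le1$ (see [1]). Choose $G$ with $\langle G,Z\rangle=\|Z_\perp\|_*$. Since $\langle Y,Z\rangle=0$,

$$\begin{aligned}\|M+Z\|_*-\|M\|_*&\ge\|Z_\perp\|_*+\langle S-\mathcal P_TY,Z_T\rangle-\langle\mathcal P_{T^\perp}Y,Z_\perp\rangle\\&\ge\Big(1-\frac{\sqrt2}8-\frac12\Big)\|Z_\perp\|_*>0.\qquad\square\end{aligned}$$

## B Proof of Proposition 1.4

Here $\Omega$ is again a uniformly random set of $m$ positions.

(a) If $M$ minimizes (1.1), then some subgradient $Y$ of the nuclear norm at $M$ is supported on $\Omega$. It satisfies $YP=P$ and $\|Y\|\le1$. Choose $i$ with $P_{ii}=\mu(U)r/n$. By Cauchy–Schwarz,

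$$P_{ii}^2=\Big(\sum_jY_{ij}P_{ij}\Big)^2\le\sum_{j:(i,j)\in\Omega}P_{ij}^2.$$

The right side has mean $(m/n^2)P_{ii}$, so Markov's inequality gives the claim.

(b) We use the missed-row argument of [2], in the two-point form of [9]. Let $M$ satisfy **A0** and **A1**. Put $\nu=\mu_1\sqrt r/n$ and $k=\lceil1/\nu\rceil$, so that $2\le k\le\min\{n,2/\nu\}$. Define

$$z_\pm=(\pm1,1,\dots,1)^\top/\sqrt k\in\mathbb R^k,\qquad M_\pm=M\oplus z_\pm z_\pm^\top.$$

These matrices have size $n'=n+k$ and rank $r+1$. The entries of the new block have absolute value $1/k\le\nu\le\mu_0r/n$. So $M_\pm$ satisfy **A0** and **A1** with $2\mu_0$ and $2\mu_1$.

We may assume $m\le n^2/6$. The two matrices differ in $2k-2\le n'^2/2$ positions. The sample misses all of these with probability at least

$$(1-2m/n'^2)^{2k}\ge e^{-8km/n^2}.$$

On that event the observations are identical, so any method fails on one of $M_\pm$ with probability at least $\frac12e^{-8km/n^2}$. For this to be at most $n^{-4}$ we need $8km/n^2\ge3\log n$. Hence $m\ge\frac3{16}\mu_1\sqrt r\,n\log n$. □
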